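# The Price of Selecting Front-Door Estimands by Estimated Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a causal diagram admits several front-door sets, one can estimate the variance of each and report the estimate that looks most precise. We ask how accurate the reported estimate is. Its *price* is its limiting mean squared error divided by that of the best fixed candidate. For a binary treatment and finite-valued variables, we show that the diagram governs the worst-case price of plug-in selection. Under fixed overlap, searching all front-door sets that survive the known pruning rule has worst-case price Θ(r), where r counts parallel choices in the diagram. Path lengths do not matter. Without an overlap bound, every list of path-minimal sets has worst-case price (2+o(1)) ln W, where W is the largest number of pairwise crossing candidates. The lower bounds occur at distributions where variances tie. A bootstrap whose number of resamples diverges more slowly than the sample size has price 1.

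## 1 The Problem

We have a causal diagram $\mathcal G$, a list $\mathcal L$ of front-door sets for $\psi=E[Y\mid do(X=1)]$, and $m$ independent samples from $P$. Each $Z\in\mathcal L$ gives an estimate $\hat\Psi_Z$ with asymptotic variance $\sigma_Z^2$.

Raichev, Dechter, Tian and Ihler [2026] show that structural rules order only some of these candidates. For the rest, they propose choosing the set $\hat Z$ with the smallest estimated variance, and they evaluate how often this picks the better set.

The same samples also determine $\hat\Psi_Z$, so a correct choice can still come with a poor estimate. Write $\sigma^2=\min_{Z\in\mathcal L}\sigma_Z^2$ and define the **price of selection**

$$\Pi(\mathcal L,P)=\limsup_{m\to\infty}\frac{m\,E(\hat\Psi_{\hat Z}-\psi)^2}{\sigma^2}.$$

*How large can the price be, and what feature of the diagram controls it?*

## 2 Motivating Example

Take $r$ parallel paths $X\to A_i\to B_i\to Y$ and a latent confounder of $X$ and $Y$. Choosing one mediator from each path gives $2^r$ front-door sets.

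Appendix C constructs distributions on this diagram in which:

- treatment is balanced, and all propensities lie in $[1/4,3/4]$;
- the outcome is binary and rare;
- all $2^r$ candidates have exactly the same asymptotic variance.

No choice is wrong here. However, a candidate that happens to give little weight to the observed events has both a low estimate and a low estimated variance. As the outcome becomes rarer, the rule approaches "report the smallest estimate." For $r=20$, its limiting mean squared error exceeds four times that of **every** fixed candidate.

## 3 Background

**Model.** The diagram $\mathcal G$ is a DAG on observed and latent vertices. Each vertex $v$ is a function of its parents and an independent noise $\varepsilon_v$. The treatment $X$ is binary and $Y$ is real-valued. Observed variables have finite ranges, which may vary with $P$. We assume that $\mathcal G$ has a directed path from $X$ to $Y$ and at least one front-door set.

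**Front-door sets** [Pearl, 1995]. An observed set $Z$, containing neither $X$ nor $Y$, is a front-door set if:

1. it meets every directed path from $X$ to $Y$;
2. it is d-separated from $X$ once the edges out of $X$ are removed;
3. it is d-separated from $Y$ by $X$ once the edges out of $Z$ are removed.

Write $p_x=P(X=x)$, $p=p_1$ and $f_x(z)=P(z\mid x)$. Let $\mu(x,z)$ and $\omega(x,z)$ be the conditional mean and variance of $Y$, and put

$$w(x,z)=\frac{f_1(z)}{f_x(z)},\qquad \xi(z)=\sum_xp_x\mu(x,z),\qquad \eta(x)=\sum_zf_1(z)\mu(x,z).$$

The estimand is $\Psi_Z(P)=\sum_zf_1(z)\xi(z)$. Its estimate is $\hat\Psi_Z=\Psi_Z(\hat P)$, where $\hat P$ is the empirical distribution. Conditionals on empty cells are replaced by fixed distributions.

Throughout, we consider only $P$ with $\sigma>0$ and $0<P(X=1\mid Z)<1$ for each candidate. We say that $P$ has **$\delta$-overlap** if all these propensities lie in $[\delta,1-\delta]$. Norms of functions are taken in $L^2(P)$.

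**Lemma 1 [Fulcher et al., 2020].** *The influence function of $\Psi_Z$ is the sum of three orthogonal terms,*

$$\varphi_Z=R_Z+M_Z+(\eta(X)-\Psi_Z),\qquad R_Z=w\,(Y-\mu),\qquad M_Z=\frac Xp(\xi-\Psi_Z).$$

Thus $\sigma_Z^2=\|\varphi_Z\|^2$. The **plug-in rule** minimizes $\sigma_Z^2(\hat P)$, which is the multinomial Fisher information formula evaluated at $\hat P$.

**Lemma 2 [Raichev et al., 2026].** *Let $Z$ be a front-door set and let $Z'\subseteq Z$ satisfy $Y\perp Z\setminus Z'\mid Z',X$. Then $Z'$ is a front-door set, and $\sigma^2_{Z'}\le\sigma_Z^2$ for every $P$ in the model.*

Call a front-door set $Z$ **reduced** if each of its members has a directed path to $Y$ that avoids the other members. Call it **path-minimal** if no proper subset meets every directed path from $X$ to $Y$. Path-minimal sets are reduced.

**Earlier work.** In a fully observed DAG, the graph identifies an optimal back-door set [Henckel et al., 2022; Rotnitzky and Smucler, 2020]. Comparisons involving front-door estimands generally depend on the distribution [Gupta et al., 2021; Gorbach et al., 2023].

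It is well known that selection distorts inference [Leeb and Pötscher, 2005], and that correlation between estimates and their estimated variances creates bias [Altonji and Segal, 1996]. Bounding the selected error by a Gaussian maximum, as in Berk et al. [2013], gives price at most $(2+o(1))\ln K$ for $K$ candidates.

Two papers are closest to our question. Rothenhäusler [2021] selects causal estimators by estimated risk, notes that risk can increase in transitional regimes, and bounds the excess for high-dimensional targets. Stensrud [2026] calculates the coverage lost by reporting the smallest of several independent standard errors. That loss comes from short intervals and fades as the sample grows. The loss studied here comes from a displaced estimate, persists in the limit, and has matching graphical upper and lower bounds.

## 4 Our Contribution

Let $H$ be the set of ancestors of $Y$ in $\mathcal G-X$, including $Y$. A **cut** is a set $D\subseteq H$ such that:

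- **(a)** $D$ contains every child of $X$ in $H$, but neither $Y$ nor any ancestor of $X$;
- **(b)** $D$ contains every parent of its members, except $X$;
- **(c)** $D$ contains every child in $H$ of its latent members.

Let $Z_D$ consist of the members of $D$ with a child in $H\setminus D$.

**Lemma 3.** *Lemma 2 prunes every front-door set to a reduced one. The map $D\mapsto Z_D$ is a bijection from cuts to reduced front-door sets.*

We therefore index candidates by cuts. Unions and intersections of cuts are cuts. Two quantities describe their arrangement.

- **Breadth.** A vertex is *free* if it belongs to some cuts but not all. For free vertices, write $u\preceq v$ if every cut containing $v$ contains $u$. The breadth $r$ of $\mathcal G$ is the largest number of pairwise incomparable free vertices. If all latent vertices are ancestors of $X$, then $\preceq$ is ordinary ancestry.
- **Width.** Two cuts *cross* if neither contains the other. The width $W$ of a list is its largest number of pairwise crossing cuts.

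If $r=0$, there is only one reduced set.

**Theorem 1 (with overlap).** *Let $\mathcal G$ have breadth $r\ge1$, let $\mathcal L$ consist of all its reduced front-door sets, and let $0<\delta\le1/4$. For the plug-in rule and an absolute constant $C$,*

$$1+\frac{r-1}{2\pi}\ \le\ \sup_{P\text{ with }\delta\text{-overlap}}\Pi(\mathcal L,P)\ \le\ C\,r\ln\frac1\delta .$$

*The upper bound holds for any consistent variance estimates.*

*The lower bound is approached by distributions with $p=1/2$, binary $Y$, and equal variances for all candidates. Along them, the limit law of $\sqrt m(\hat\Psi_{\hat Z}-\psi)/\sigma$ tends to a law with mean $-\sqrt{r/(2\pi)}$ and variance $1-1/(2\pi)$.*

By Chebyshev's inequality, the worst-case limiting coverage of the usual interval $\hat\Psi_{\hat Z}\pm1.96\,\hat\sigma_{\hat Z}/\sqrt m$ therefore tends to zero as $r$ grows, even with $1/4$-overlap.

**Theorem 2 (without an overlap bound).** *Let $\mathcal L$ be any list of reduced front-door sets, with width $W$.*

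1. *For every $P$ and any consistent variance estimates,*
$$\Pi(\mathcal L,P)\le\Big(\sqrt{8/\pi}+\sqrt{2\ln(2W)+2}\Big)^2.$$
2. *Suppose the sets in $\mathcal L$ are path-minimal and the plug-in rule is used. There is a sequence of distributions along which the limit law of $\sqrt m(\hat\Psi_{\hat Z}-\psi)/\sigma$ converges, with its second moment, to the minimum of $W$ independent standard normals.*

*Consequently, for plug-in selection among path-minimal sets, $\sup_P\Pi(\mathcal L,P)=(2+o(1))\ln W$ as $W\to\infty$, uniformly over diagrams and lists.*

All proofs are in the appendices.

## 5 Examples

Each diagram below has a latent confounder of $X$ and $Y$. We search all reduced sets, which here are all path-minimal.

**One path with $L$ mediators.** There are $L$ candidates and $W=1$. The price is below 12 for every $L$ and every $P$.

**Two parallel paths with $L\ge2$ mediators each.** There are $L^2$ candidates, with $r=2$ and $W=L$. Under fixed overlap, the price stays bounded as $L$ grows. Without an overlap bound, its supremum is $(2+o(1))\ln L$. Some dependence on $\delta$ in Theorem 1 is therefore necessary.

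**Ten parallel paths with two mediators each.** Here $W=\binom{10}{5}=252$. By Theorem 2, the limiting coverage of a nominal 95% interval can approach $0.975^{252}-0.025^{252}$, which is below 0.2%.

## 6 Limitations

- The lower bounds use tied variances. At a fixed $P$ with a unique best candidate, the price is 1. At a fixed sample size, however, all mean squared errors are continuous in the model's probability tables. The inflation thus extends to nearby strictly positive models, in a neighborhood that depends on $m$.
- These are worst-case results. The constructions use rare events, variables that copy their inputs, and ranges that grow with the diagram. We have not measured typical prices experimentally.
- We do not prove that $\ln(1/\delta)$ is the exact dependence on overlap.

## 7 Algorithms

**Computing the breadth.**

1. Close the children of $X$ in $H$ under (b) and (c). This gives the smallest cut.
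2. For each remaining $v\in H$, add $v$ to that cut and close again. The vertex is free exactly when the result satisfies (a). The free vertices in the result are those with $u\preceq v$.
3. Merge equivalent vertices and find a largest antichain by bipartite matching.

This takes polynomial time and requires no data.

**Selection by a short bootstrap.** Raichev et al. also consider a bootstrap variance estimator and find it less accurate than the plug-in. Its Monte Carlo error can protect the final estimate, much as deliberate randomization does in selective inference [Tian and Taylor, 2018].

1. For each candidate separately, draw $B$ resamples of size $m$ from $\hat P$.
2. Let $\hat\sigma_Z^2$ be $m$ times the sample variance of the $B$ resampled estimates.
3. Report the original estimate of the candidate with smallest $\hat\sigma_Z^2$.

**Theorem 3.** *Fix $\mathcal L$ and $P$. If $B\to\infty$ and $B/m\to0$, this procedure satisfies $\sqrt m(\hat\Psi_{\hat Z}-\psi)\Rightarrow N(0,\sigma^2)$ and has price 1. If instead $B/m\to\infty$, Theorems 1 and 2 hold for it as they do for the plug-in rule.*

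*Advantage:* with $B\to\infty$ and $B=o(m)$, the usual interval is asymptotically valid without sample splitting.

*Disadvantage:* variance gaps much smaller than $B^{-1/2}$ go undetected.

## 8 Conclusion

The probability of choosing a minimum-variance estimand does not determine the accuracy of the reported estimate. For exhaustive plug-in selection among reduced front-door sets under fixed overlap, the worst-case price is proportional to the breadth of the diagram. A suitably noisy variance estimate removes this first-order loss.

## Appendix A: Structure of the Candidates

For a vertex set $S$, write $\varepsilon_S=(\varepsilon_v)_{v\in S}$.

**Proof of Lemma 3.** Let $Z$ be a front-door set. Let $D$ be its ancestors in $\mathcal G-X$, including $Z$. Let $D'$ be the vertices with a directed path to $Y$ disjoint from $Z$, including $Y$.

Condition 1 gives $X\notin D'$. Condition 2 says that $D$ contains no ancestor of $X$. Condition 3 gives $D\cap D'=\emptyset$. Indeed, a common vertex would have directed paths to $Z$ and to $Y$ that avoid $X$ and use no edge out of $Z$.

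Let $Z'$ be the members of $Z$ with a child in $D'$. Then $Y$ is a function of $(Z',\varepsilon_{D'})$, while $Z$ is a function of $(X,\varepsilon_D)$. Also $\varepsilon_D$ is independent of $(X,\varepsilon_{D'})$. Hence $Y\perp Z\setminus Z'\mid Z',X$ in every model, and Lemma 2 prunes $Z$ to the reduced set $Z'$.

Now suppose $Z$ is reduced. Then $H=D\sqcup D'$. Every member of $Z$ has a child in $D'$. No other member of $D$ does, since it would then belong to $D'$. Thus $Z=Z_D$. Properties (a) and (b) follow from the facts above, and (c) holds because $Z$ is observed.

Conversely, let $D$ be a cut. By (c), $Z_D$ is observed. By (a) and (b), a directed path from $D$ to $Y$ avoids $X$, leaves $D$ through $Z_D$, and never returns. This gives condition 1 and the paths required for reducedness. It also shows that $D$ is the ancestor set of $Z_D$ in $\mathcal G-X$, which gives condition 2 and injectivity.

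For condition 3, restrict to the ancestors of $X$ and $Y$ and remove the edges out of $Z_D$. Every remaining edge between $D$ and its complement points out of $X$. So every path from $Z_D$ to $Y$ has $X$ as a non-collider. ∎

Write $a(D)=\|R_D\|^2$ and $b(D)=\|M_D\|^2$, and let $D^+$ be the largest cut. Statements below concern cuts at which the positivity assumption holds.

**Lemma 4.**

1. *The function $\eta$ is the same for all cuts.*
2. *There are weights $\nu(S)\ge0$, for $S\subseteq D^+$, such that $b(D)=\sum_{S\subseteq D}\nu(S)$.*
3. *If $D\subseteq J$, then $\langle R_D,R_J\rangle=a(J)$ and $\langle M_D,M_J\rangle=b(D)$.*
4. *Under $\delta$-overlap, $b(D^+)\le\sigma_D^2/\delta^2$.*

**Proof.** Let $Y_z$ be the outcome under $do(Z_D=z)$. It is a function of $\varepsilon_{H\setminus D}$, so $(X,Y_z)$ is independent of $\varepsilon_D$. Therefore $\mu_D(x,z)$ and $\omega_D(x,z)$ are the mean and variance of $Y_z$ given $X=x$. Evaluated at $(X,Z_D)$, they are also the mean and variance of $Y$ given $(X,\varepsilon_D)$.

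Let $Y^*$ be the outcome under $do(X=1)$. The same independence gives

$$\eta(x)=E[Y^*\mid X=x],\qquad M_D=\frac Xp\big(E[Y^*\mid\varepsilon_D]-\psi\big).$$

This proves part 1.

Take the orthogonal Hoeffding decomposition $E[Y^*\mid\varepsilon_{D^+}]-\psi=\sum_Sy_S(\varepsilon_S)$. Then $M_D=(X/p)\sum_{S\subseteq D}y_S$. Since $X$ is independent of $\varepsilon_{D^+}$, part 2 holds with $\nu(S)=E[y_S^2]/p$. The second identity in part 3 follows too.

For the first identity, condition on $(X,\varepsilon_J)$ to get $\langle R_D,R_J\rangle=E[w_Dw_J\omega_J]$. The variable $Z_J$ is a function of $(Z_D,\varepsilon_{J\setminus D})$, so its conditional law $\kappa(z'\mid z)$ given $Z_D=z$ does not depend on $X$. Hence

$$E[w_D\mid X=x,Z_J=z']=\frac{\sum_zP(Z_D=z\mid X=1)\,\kappa(z'\mid z)}{P(Z_J=z'\mid X=x)}=w_J(x,z').$$

The inner product is therefore $E[w_J^2\omega_J]=a(J)$.

For part 4, independence of $X$ and $\varepsilon_{D^+\setminus D}$, followed by Jensen's inequality, gives

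$$b(D^+)-b(D)=\frac1p\sum_zf_1(z)\,E\Big[E\big[Y_z-\mu_D(X,z)\mid\varepsilon_{D^+\setminus D}\big]^2\Big]\le\frac1p\sum_{x,z}p_xf_1(z)\,\omega_D(x,z).$$

Overlap gives $p\,w_D\ge\delta^2$, and $a(D)=\sum_{x,z}p_xf_1w_D\omega_D$. So the right side is at most $a(D)/\delta^2$. Finally, $a(D)+b(D)\le\sigma_D^2$. ∎

## Appendix B: The Selected Estimate

Let $\gamma_Z$ be the influence function of the variance functional $Q\mapsto\sigma_Z^2(Q)$.

**Lemma 5.** *Suppose $Y\perp X\mid Z$ under $P$. Put $e=Y-\mu$, $d=\xi-\psi$, $\bar w(z)=\sum_xp_xw(x,z)$ and $a_x=E[w^2\omega\mid X=x]$. With $a=\|R_Z\|^2$ and $b=\|M_Z\|^2$,*

$$\gamma_Z=\big[w^2(e^2-2\omega)+2a_X+b-a\big]+\frac{2X}{p}(\bar w\omega-a-b)+\frac{Xd^2}{p^2}+\frac{2wde}{p}.\tag{1}$$

**Proof.** At any distribution, $\sigma_Z^2=a+b+\operatorname{Var}\eta(X)$. The last term is nonnegative and vanishes at $P$, so its derivative there is zero.

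Differentiate $a=\sum_{x,z}p_xf_1^2\omega/f_x$ through $p_x$, $\omega$, the denominator and $f_1^2$. The respective contributions are

$$a_X-a,\qquad w^2(e^2-\omega),\qquad a_X-w^2\omega,\qquad \frac{2X}p(\bar w\omega-a).$$

Differentiate $b=p^{-1}\sum_zf_1(\xi-\psi)^2$ through $p$, $f_1$ and $\xi$. The contributions are

$$b-\frac{bX}p,\qquad \frac{Xd^2}{p^2}-\frac{bX}p,\qquad \frac{2wde}p.$$

The last expression uses that $\mu$ does not depend on $x$ at $P$. The contribution through $\psi$ vanishes because $\sum_zf_1d=0$. Adding the seven terms gives (1). ∎

Let $\mathbb G$ be the centered Gaussian process on mean-zero functions whose covariance is the $L^2(P)$ inner product. Let $\mathcal T=\{Z\in\mathcal L:\sigma_Z^2=\sigma^2\}$.

**Lemma 6.**

1. *For any consistent variance estimates, $\Pi\le E\max_{Z\in\mathcal T}\mathbb G(\varphi_Z)^2/\sigma^2$.*
2. *Consider a sequence of distributions with a common $\mathcal T$, split into fixed classes on each of which $(\varphi_Z,\gamma_Z)$ has a single value $(\varphi_k,\gamma_k)$. Suppose that along the sequence:*
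   - *$(\mathbb G(\varphi_k)/\sigma)_k\Rightarrow(N_k)_k$, where the $N_k$ are almost surely distinct;*
   - *for some $c>0$, which may vary along the sequence, $\|(\gamma_k-\gamma_l)/c-(\varphi_k-\varphi_l)\|=o(\sigma)$ for all $k,l$.*

   *Then, for the plug-in rule, $\sqrt m(\hat\Psi_{\hat Z}-\psi)/\sigma$ has a limit law at each sufficiently late distribution. These laws converge to that of $\min_kN_k$, and the prices converge to $E(\min_kN_k)^2$.*

**Proof.** On distributions supported within the support of $P$, the function $\Psi_Z$ is bounded, and both $\Psi_Z$ and $\sigma_Z^2$ are smooth near $P$. Thus $|\hat\Psi_Z-\psi|\le C_P|\hat P-P|$, and $m\max_Z(\hat\Psi_Z-\psi)^2$ is uniformly integrable. The delta method gives, jointly in $Z$,

$$\sqrt m\big(\hat\Psi_Z-\psi,\ \sigma_Z^2(\hat P)-\sigma_Z^2\big)\Rightarrow\big(\mathbb G(\varphi_Z),\mathbb G(\gamma_Z)\big).$$

Consistency gives $P(\hat Z\in\mathcal T)\to1$, which proves part 1.

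In part 2, the $\gamma_k$ are eventually distinct. Then $k^*=\arg\min_k\mathbb G(\gamma_k)$ is almost surely unique, and the continuous mapping theorem gives the limit $\mathbb G(\varphi_{k^*})/\sigma$. Its second moment is the price.

Along the sequence, the scores $\mathbb G(\gamma_k-\gamma_1)/(c\sigma)$ converge to $N_k-N_1$, jointly with the $\mathbb G(\varphi_k)/\sigma$. A second application of continuous mapping gives $\min_kN_k$. Second moments converge because the selected variable is bounded in absolute value by a fixed number of standard normals. ∎

**Sending messages.** Both lower bounds use the following kind of model. The treatment ignores its parents. A vertex of $H$ may draw a random *message* and send it to $Y$ along a directed path in $\mathcal G-X$. The value of each vertex other than $X$ and $Y$ is the tuple of messages it carries.

By (b), every message carried inside a cut $D$ was drawn in $D$. Every message drawn in $D$ leaves through $Z_D$. Thus $Z_D$ reveals exactly the messages drawn in $D$.

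## Appendix C: Proof of Theorem 1

### Upper bound

We approximate every cut from above by a member of a small family. The next lemma is an analogue of bracketing bounds for anchored boxes [Gnewuch, 2008].

**Lemma 7.** *For each $\rho>0$, there is a family of at most $(3+3/\rho)^r$ cuts such that every cut $D$ lies in a member $J$ with $b(J)-b(D)\le\rho\,b(D^+)$.*

**Proof.** If $b(D^+)=0$, use $D^+$ alone. Otherwise, normalize $\nu$ to have total mass 1.

By Dilworth's theorem, the free vertices split into $r$ chains. Each cut meets each chain in an initial segment. For $S\subseteq D^+$, let $c_i(S)$ be the position of the last member of $S$ in chain $i$, or 0 if there is none. For a cut $D$, we have $S\subseteq D$ exactly when $c(S)\le c(D)$ coordinatewise.

Given $D$, set $x=c(D)$. For $i=1,\dots,r$ in turn, define

$$\nu_i(t)=\nu\{S: c_j(S)\le y_j\text{ for all }j<i,\ c_i(S)>t\},\qquad n_i=\lfloor r\nu_i(x_i)/\rho\rfloor,$$

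and let $y_i$ be the largest position with $\nu_i(y_i)\ge n_i\rho/r$. Then $y_i\ge x_i$ and $\nu_i(x_i)-\nu_i(y_i)<\rho/r$.

The events defining the numbers $\nu_i(y_i)$ are disjoint, so $\sum_in_i\le r/\rho$. The vector $n$ determines $y$ recursively. The number of possible $y$ is therefore at most

$$\binom{\lfloor r/\rho\rfloor+r}{r}\le(3+3/\rho)^r.$$

Let $J$ be the union of all cuts with coordinates at most $y$. Then $D\subseteq J$. If $S\subseteq J$ and $S\not\subseteq D$, then $c(S)\le y$ and $c_i(S)>x_i$ for some $i$. Such sets have total mass at most $\sum_i(\nu_i(x_i)-\nu_i(y_i))<\rho$. ∎

Take $D\in\mathcal T$ and the corresponding $J$. The search is exhaustive, so $\sigma_J^2\ge\sigma_D^2$. By Lemma 4,

$$\|R_D-R_J\|^2=a(D)-a(J)\le b(J)-b(D)=\|M_D-M_J\|^2\le\rho\sigma^2/\delta^2.$$

Hence $\|\varphi_D-\varphi_J\|\le2\sigma\sqrt\rho/\delta$. The unit vectors $\varphi_D/\sigma$, for $D\in\mathcal T$, can therefore be covered by $(3+12/(t\delta)^2)^r$ balls of radius $t$.

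Dudley's entropy bound and Gaussian concentration [Boucheron et al., 2013, Chapters 13 and 5] give

$$\Big(E\max_{D\in\mathcal T}\frac{\mathbb G(\varphi_D)^2}{\sigma^2}\Big)^{1/2}\le C_1+C_1\int_0^2\sqrt{r\ln\Big(3+\frac{12}{t^2\delta^2}\Big)}\,dt\le C_2\sqrt{r\ln(1/\delta)},$$

with absolute constants. Lemma 6(1) completes the upper bound.

### Lower bound

Choose pairwise incomparable free vertices $v_1,\dots,v_r$. Every $S\subseteq\{1,\dots,r\}$ equals $\{i:v_i\in D\}$ for some cut $D$. To obtain it, unite the smallest cut with the smallest cuts containing $v_i$, for $i\in S$.

Let $X$ be a fair coin. A child of $X$ in $H$ sends a uniform index $I\in\{1,\dots,r\}$ and a bit $F$, where

$$P(F=1\mid X=1)=\tfrac34,\qquad P(F=1\mid X=0)=\tfrac14.$$

Each $v_i$ sends a Bernoulli($\theta$) bit $\beta_i$. All draws are otherwise independent. Set $Y=F\beta_I$.

Every cut reveals $(I,F)$, so $1/4$-overlap holds and $Y\perp X\mid Z_D$. All cuts have the same weight $w$. On $F=1$, this weight is 1 if $X=1$ and 3 if $X=0$.

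Put $K_D=\mathbf 1\{v_I\in D\}$. Lemma 1 gives

$$\varphi_D=F(\beta_I-\theta)\big[w(1-K_D)+2XK_D\big]+2\theta X\big(F-\tfrac34\big).$$

Since $E[Fw^2]=E[4XF]=3/2$, every candidate has variance

$$\sigma^2=\tfrac32\theta(1-\theta)+\tfrac38\theta^2.$$

Both $\varphi_D$ and $\gamma_D$ depend only on $S=\{i:v_i\in D\}$. These sets index the classes in Lemma 6.

Now let $\theta\to0$. In (1), the quantities $\omega$, $a_X$, $a$, $b$ and $de$ are all $O(\theta)$. With errors bounded pointwise,

$$\varphi_D=Y\big[w(1-K_D)+2XK_D\big]+O(\theta),$$

$$\gamma_D=Y\big[w^2(1-K_D)+4XK_D\big]+O(\theta).$$

On $Y=1$ we have $w^2-3w=-2X$. Therefore

$$\gamma_D=3\varphi_D-2XY+O(\theta).$$

The middle term does not depend on $D$, and $\theta=o(\sigma)$. The second hypothesis of Lemma 6(2) thus holds with $c=3$.

The functions $wY\mathbf 1\{I=i\}$ and $2XY\mathbf 1\{I=i\}$ each have squared norm $3\theta/(2r)$, and their inner product is $3\theta/(4r)$. Different $i$ have disjoint supports. The limiting variable for class $S$ is consequently

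$$\frac1{\sqrt r}\Big(\sum_{i\notin S}N_i+\sum_{i\in S}N_i'\Big),$$

where the $(N_i,N_i')$ are independent pairs of standard normals with correlation $1/2$. These $2^r$ variables are almost surely distinct, and their minimum is $r^{-1/2}\sum_i\min(N_i,N_i')$.

Each summand has mean $-\frac12E|N_i-N_i'|=-1/\sqrt{2\pi}$. By symmetry, its second moment is 1. The minimum therefore has the stated mean and variance, and second moment $1+(r-1)/(2\pi)$. ∎

## Appendix D: Proof of Theorem 2

### Upper bound

By Dilworth's theorem, $\mathcal T$ splits into at most $W$ nested families. Within one family, Lemma 4 shows that $\mathbb G(R_D)$ has the law of a Brownian motion observed at times $a(D)\le\sigma^2$. The same is true of $\mathbb G(M_D)$ at times $b(D)\le\sigma^2$. The third term of $\varphi_D$ is common to all cuts.

The expected maximum of Brownian motion on $[0,\sigma^2]$ is $\sigma\sqrt{2/\pi}$. So, for either sign, the expected maximum of $\pm\mathbb G(\varphi_D)$ over one family is at most $\sigma\sqrt{8/\pi}$. Gaussian concentration and a union bound give

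$$P\Big(\max_{D\in\mathcal T}|\mathbb G(\varphi_D)|/\sigma>\sqrt{8/\pi}+t\Big)\le\min\{1,\,2We^{-t^2/2}\}.$$

Integrating, the excess over $\sqrt{8/\pi}$ has second moment at most $2\ln(2W)+2$. Minkowski's inequality and Lemma 6(1) prove part 1.

### Lower bound

Choose pairwise crossing $D_1,\dots,D_W\in\mathcal L$. Every other candidate is strictly contained in some $D_k$ or strictly contains one. Call these two families $\mathcal L^-$ and $\mathcal L^+$. No $D_k$ is contained in a member of $\mathcal L^-$, and no $D_k$ contains a member of $\mathcal L^+$.

We will make the $D_k$ tie and give all other candidates larger variance. The parameters are $\Lambda\ge2$ and $p=P(X=1)$. Constants $c_0,C_0>0$ depend only on $\mathcal G$ and $\mathcal L$.

**Step 1: outcome components visible only to specified cuts.** We use additive secret sharing. For each $T\in\{D_1,\dots,D_W\}\cup\mathcal L^+$, every vertex of $T$ sends an independent uniform element of $\mathbb Z_3$. Let $h_T=\sqrt2$ if these elements sum to zero, and $h_T=-1/\sqrt2$ otherwise.

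The $h_T$ are independent, with mean 0 and variance 1, and

$$h_T^2=1+h_T/\sqrt2.\tag{2}$$

A cut $D$ reveals $h_T$ if $T\subseteq D$. The remaining $h_T$ are jointly independent of everything it reveals.

**Step 2: noise that penalizes $\mathcal L^-$.** Consider each pair $j=(k,v)$ with $v\in Z_{D_k}$ and $v$ not a child of $X$. By path-minimality, some directed path from $X$ to $Y$ meets $Z_{D_k}$ only at $v$. The first vertex after $X$ on this path draws a bit $s_j$ with

$$P(s_j=1\mid X=1)=\tfrac12,\qquad P(s_j=1\mid X=0)=1/\Lambda.$$

Vertices before $v$ carry $s_j$. The vertex $v$ replaces it by $t_j$, the maximum of $s_j$ and a fresh fair bit, and sends $t_j$ on to $Y$. Different pairs use independent draws given $X$.

A cut not containing $v$ reveals only $s_j$. A cut containing $v$ reveals $t_j$, and possibly $s_j$ as well. The cut $D_k$ reveals only $t_j$. In every case, the vector $(t_j)_j$ is independent of $X$ given $Z_D$.

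The likelihood ratio $\ell_D=f_1(Z_D)/f_0(Z_D)$ is a product over $j$. Its $j$th factor is $\Lambda/2$ if $s_j$ is revealed and equals 1. Otherwise, that factor lies in $[1/2,3/2]$.

For $T\in\mathcal L^-$, let $n_T$ count the pairs $(k,v)$ with $v\notin T$. Let $\mathcal E_T$ be the event that $t_j=1$ for exactly those pairs. Define

$$V=\sum_{T\in\mathcal L^-}\Lambda^{1/2-n_T}\mathbf 1_{\mathcal E_T},\qquad \alpha_D=E[\ell_D^2V\mid X=0]=E[\ell_DV\mid X=1].$$

Given $X=1$, the event $\mathcal E_T\cap\{s_j=t_j\text{ for all }j\}$ has positive probability independent of $\Lambda$. On it, $\ell_T$ has $n_T$ factors equal to $\Lambda/2$. Hence

$$\alpha_T\ge c_0\Lambda^{1/2}\qquad(T\in\mathcal L^-).\tag{3}$$

For each $k$ we have $D_k\not\subseteq T$, so some $v\in Z_{D_k}$ lies outside $T$. By (a), it is not a child of $X$. The cut $D_k$ does not reveal $s_{(k,v)}$. Since $s_j\le t_j$, at most $n_T-1$ of the bits $s_j$ revealed by $D_k$ equal 1 on $\mathcal E_T$. Thus, pointwise,

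$$\ell_{D_k}V\le C_0\Lambda^{-1/2},\qquad\text{and so}\qquad\alpha_{D_k}\le C_0\Lambda^{-1/2}.\tag{4}$$

**Step 3: exact ties.** Let $\zeta$ be a fair sign drawn at $Y$, and set

$$Y=\sqrt p\sum_T\lambda_Th_T+\sqrt V\,\zeta.$$

Take $\lambda_T=2$ on $\mathcal L^+$. The numbers $\lambda_k=\lambda_{D_k}>0$ are still to be chosen. For every candidate, $Y\perp X\mid Z_D$, $\psi=0$, and

$$d=\sqrt p\sum_{T\subseteq D}\lambda_Th_T,\qquad \omega=p\sum_{T\not\subseteq D}\lambda_T^2+E[V\mid Z_D].$$

It follows that

$$\sigma_D^2=\sum_{T\subseteq D}\lambda_T^2+p\,E[w_D^2]\sum_{T\not\subseteq D}\lambda_T^2+E[w_D^2V].$$

Fix a large $\Lambda$ and let $p\to0$. The equations $\sigma_{D_k}^2=1$ are linear in $\lambda_1^2,\dots,\lambda_W^2$, with coefficient matrix tending to the identity. For small $p$ they have a solution, with $\lambda_k^2\to1-\alpha_{D_k}$. This limit is positive by (4).

Candidates in $\mathcal L^+$ have variance at least 4. By (3), those in $\mathcal L^-$ have variance above 1. Hence $\mathcal T=\{D_1,\dots,D_W\}$ and $\sigma=1$.

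**Step 4: the selection rule.** Let $\Lambda\to\infty$, with $p=p(\Lambda)\to0$ sufficiently fast. Then $\lambda_k\to1$ and $a(D_k)=1-\lambda_k^2\to0$. The functions $q_k=Xh_{D_k}/\sqrt p$ are orthonormal, and

$$\varphi_{D_k}=\lambda_kq_k+R_{D_k}=q_k+o(1)\quad\text{in }L^2.$$

Multiply (1) for $D_k$ by $\sqrt p$. Its terms behave as follows.

- The bracketed term in (1) is bounded by a constant depending on $\Lambda$ but not on $p$. Its product with $\sqrt p$ tends to zero.
- The term $2X\bar w\omega/\sqrt p$ has norm at most $2\sup\bar w\omega$. Here $\bar w=p+(1-p)\ell_{D_k}$, so (4) bounds this by $2C_0\Lambda^{-1/2}+O_\Lambda(p)\to0$.
- The term $2wde/\sqrt p=2\lambda_kh_{D_k}R_{D_k}$ has norm at most $2\sqrt{2a(D_k)}\to0$.
- Since $a+b=1$, the remaining terms sum to $(X/\sqrt p)(\lambda_k^2h_{D_k}^2-2)$.

Using (2), we obtain

$$\sqrt p\,\gamma_{D_k}=q_k/\sqrt2-X/\sqrt p+o(1)\quad\text{in }L^2.$$

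Lemma 6(2) applies with $c=1/\sqrt{2p}$ and independent standard normals $N_k$. This proves part 2. The final assertion follows from $E(\min_{k\le W}N_k)^2\sim2\ln W$. ∎

## Appendix E: Proof of Theorem 3

With probability tending to one, $\hat P$ lies in a small fixed neighborhood of $P$. Work on that event and condition on the data. For a resample $\hat P^*$, put $\Delta=\sqrt m(\hat P^*-\hat P)$. Boundedness and local smoothness of $\Psi_Z$ give

$$U_Z:=\sqrt m\big(\Psi_Z(\hat P^*)-\Psi_Z(\hat P)\big)=L(\Delta)+m^{-1/2}Q(\Delta)+O(|\Delta|^3/m),$$

where $L$ is linear and $Q$ is quadratic, both with bounded coefficients.

Each moment of $\Delta$ is bounded, and its mixed moments of order three are $O(m^{-1/2})$. Hence the conditional variance of $U_Z$ is $\sigma_Z^2(\hat P)+O(1/m)$. Its eighth moment is bounded, and its fourth central moment tends to $3\sigma_Z^4$ in probability.

By Lyapunov's central limit theorem, conditionally on the data and in probability,

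$$\sqrt B\big(\hat\sigma_Z^2-\operatorname{Var}(U_Z\mid\text{data})\big)\Rightarrow N(0,2\sigma_Z^4),$$

independently across candidates. In particular, the variance estimates are consistent.

If $B/m\to0$, then $\sqrt B(\operatorname{Var}(U_Z\mid\text{data})-\sigma_Z^2)\to0$ in probability. The conditional law of $\hat Z$ therefore tends to the uniform law on $\mathcal T$. Each member of $\mathcal T$ has limiting error $N(0,\sigma^2)$, so the selected estimate does too. The uniform integrability shown in Lemma 6 gives price 1.

If $B/m\to\infty$, then $\hat\sigma_Z^2=\sigma_Z^2(\hat P)+o_P(m^{-1/2})$. The proof of Lemma 6 is unchanged, and Theorems 1 and 2 follow as before. ∎
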